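\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\Z{\mathbb{Z}}
\def\cZ{\mathcal{Z}}
\def\cF{\mathcal{F}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}

\begin{document}
\begin{center}
{\large\bf Long memory in bounded integer-valued time series with exactly linear conditional means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\small We ask which autocorrelation functions a stationary bounded count series can have when its conditional mean is exactly linear in the past. The range, the conditional law and the signs of the coefficients are left free. We give a complete answer for Gegenbauer ARMA models with an invertible short-memory part and memory exponents in $(0,1/2)$. Every ARMA and ARFIMA model in this class is attainable. In general, a long-memory model in the class is attainable if and only if its fractional part is a single factor $(1\pm B^s)^\delta$ and its short-memory autoregressive filter becomes a function of $B^s$ after multiplication by a nonzero integer polynomial. For example, the filter $(1-aB)(1-B^s)^\delta$ with $s\geq2$ and $|a|<1$ is attainable exactly when $a$ is rational. These obstructions disappear if either boundedness or integrality is dropped. We also prove a nonparametric result: if the spectral density of a bounded count series with a linear conditional mean is bounded on some interval, then it is locally bounded away from finitely many rational multiples of $2\pi$.
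\paragraph{\small Keywords:} Bounded integer-valued time series, Conditional mean, Gegenbauer process, Long memory, Wold representation.}
\end{abstract}

\section{Introduction}

Counts with a fixed ceiling, such as occupied beds or levels on an ordinal scale, are often recorded over time. For such data, models with a linear conditional mean are attractive because their forecasts and their autocorrelation function (ACF) are given by the classical linear formulas. Grunwald et al.\ (2000) survey the first-order models of this kind. Hannan \& Heyde (1972) showed that much of the classical asymptotic theory extends to series whose best predictor is linear.

Linearity is hard to reconcile with a bounded range. The thinning model of McKenzie (1985) and the binomial ARCH model of Risti\'c et al.\ (2016) keep it by restricting their coefficients. Jentsch \& Reichmann (2019) allow negative coefficients for binary data, subject to a bound on the sum of their moduli. Hammond \& Sheffield (2013) obtained binary series with a linear mean and long memory from infinitely many positive coefficients with sum one. Other approaches give up linearity. They include renewal superpositions (Cui \& Lund, 2009), soft-clipping links (Wei\ss\ \& Jahn, 2022) and latent Gaussian models (Jia et al., 2023).

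Less is known about what is impossible. Borichev et al.\ (2018), building on ideas of Szeg\H{o} and Helson, showed that a gap or a sufficiently deep zero in the spectrum makes a finitely valued stationary process periodic, and they asked for further spectral restrictions. Emery \& Lantu\'ejoul (2026) study the compatibility of moments with the range of a random field, without a condition on the predictor. Seo (2026) derives restrictions on the persistence of linear processes confined to a cone.

Our starting point is the mean and variance joint (MVJ) model of Liu \& Yuan (2024). Let $D_t\in\{0,\ldots,d\}$, let $\cF_t$ be generated by $D_t,D_{t-1},\ldots$, and put $\mu_t=E(D_t|\cF_{t-1})$ and $e_t=D_t-\mu_t$. Those authors start from the sharp bounds
\begin{equation}\label{bounds}
(\mu_t-\lfloor\mu_t\rfloor)(\lfloor\mu_t\rfloor+1-\mu_t)\leq E(e_t^2|\cF_{t-1})\leq\mu_t(d-\mu_t),
\end{equation}
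and they fill the whole interval with mixtures of two-point laws. Their link is exactly linear on $[0,d]$, which gives an ARMA autocorrelation structure on a set of nonnegative coefficients. Their conditional laws need not put mass on $0$ or $d$, so the support can move with the past. The usual argument for restricting the coefficients then no longer applies. This raises the question studied here: once the conditional law is free, which ACFs are compatible with an exactly linear mean?

We call a strictly stationary series with finite variance \emph{conditionally linear} if it has a spectral density, $E(e_t^2)>0$, and $\mu_t$ lies in the closed linear span of $1,D_{t-1},D_{t-2},\ldots$. A function $f$ is \emph{attainable on $\{0,\ldots,d\}$} if a positive multiple of $f$ is the spectral density of a conditionally linear series with values in that set. It is \emph{attainable} if this holds for some $d$. Attainability is thus a property of the ACF.

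Our targets are the Gegenbauer ARMA models (Gray et al., 1989; Giraitis \& Leipus, 1995), with a somewhat more general short-memory part. Their autoregressive filter and spectral density are
\begin{equation}\label{garma}
\phi(z)=g(z)\prod_{\zeta\in\cZ}(1-z/\zeta)^{\delta_\zeta},\qquad f_\phi(\lambda)=|\phi(e^{i\lambda})|^{-2}.
\end{equation}
Whenever we refer to (\ref{garma}), we assume the following.
\begin{itemize}
\item[1.] $\cZ$ is a finite, possibly empty, subset of the unit circle that is closed under complex conjugation, and $\delta_{\bar\zeta}=\delta_\zeta\in(0,1/2)$.
\item[2.] $g(z)=\sum_{j\geq0}g_jz^j$ has real coefficients, $g_0=1$, $\|g\|:=\sum_j(1+j)^2|g_j|<\infty$, and $g(z)\neq0$ for $|z|\leq1$.
\end{itemize}
Every causal and invertible ARMA part satisfies the second condition.

The lower bound in (\ref{bounds}) comes from integrality and the upper bound from boundedness. Neither property alone excludes any of these models.

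\begin{proposition}\label{alone}
For every $\phi$ in (\ref{garma}), $f_\phi$ is proportional to the spectral density of (a) a conditionally linear series with values in $\Z$, and (b) a conditionally linear series with values in a bounded real interval.
\end{proposition}

Together the two properties are very restrictive, and we determine exactly which models (\ref{garma}) survive. Short memory, and long memory at frequency zero alone, are always attainable. Any other long memory must be of one seasonal form, and the short-memory part must then meet an arithmetic condition. The main contribution is the necessity of these conditions, which holds for every conditional law and every $d$. Where they fail, a nonlinear conditional mean cannot be avoided.

Section 2 constructs a family of conditionally linear bounded count series. Section 3 states the main theorems. Section 4 applies them to standard models, and Section 5 concludes. All proofs are in Section S1 of the Supplementary Material, which follows the main text.

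\section{A conditionally linear model for bounded counts}

We first recall what conditional linearity means for the Wold representation, and then describe the construction behind our existence results for bounded counts. Throughout, $B$ is the backshift operator.

\subsection{The Wold representation}

For a conditionally linear series, the martingale differences $e_t$ are the linear innovations. Hence
\begin{equation}\label{wold}
D_t=\mu+\sum_{j\geq0}\psi_je_{t-j},\qquad f(\lambda)=\frac{E(e_t^2)}{2\pi}|\psi(e^{i\lambda})|^2,
\end{equation}
where $\psi(z)=\sum_j\psi_jz^j$ has $\psi_0=1$ and square-summable coefficients. Moreover $\psi$ is \emph{outer}, that is, $\log|\psi|$ is the Poisson integral of its boundary values. If $f$ is proportional to $f_\phi$, then $\psi=1/\phi$.

Conversely, let $(e_t)$ be a nonzero stationary martingale difference sequence with finite variance, and let $\psi$ be as above. Then $\mu+\psi(B)e_t$ is conditionally linear, because the pasts of $\psi(B)e_t$ and $e_t$ have the same closed linear span.

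\subsection{Integer filters of a binary autoregression}

Let $b(z)=\sum_{j\geq1}b_jz^j$ have real coefficients with $\sum_j|b_j|\leq1$. Independently for each $t\in\Z$, declare $t-j$ to be the parent of $t$ with probability $|b_j|$, and give $t$ no parent with the remaining probability. This defines a random forest on $\Z$. Each tree has exactly two labellings $S_t\in\{-1,1\}$ such that $S_t=\mathrm{sign}(b_j)S_{t-j}$ whenever $t-j$ is the parent of $t$. Choose between them by independent fair coins. This is the construction of Hammond \& Sheffield (2013), with sign reversals as in Jentsch \& Reichmann (2019). For $\sum_j|b_j|<1$, see also Comets et al.\ (2002).

For a polynomial $Q(z)=\sum_jQ_jz^j$ with integer coefficients, define
\begin{equation}\label{model}
D_t=\sum_j\frac{|Q_j|+Q_jS_{t-j}}{2}\in\{0,\ldots,d\},\qquad d=\sum_j|Q_j|.
\end{equation}

\begin{proposition}\label{construct}
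Suppose that $(1-\sum_j|b_j|z^j)^{-1}$ has square-summable coefficients and that $Q(z)\neq0$ for $|z|<1$. Then the series (\ref{model}) is conditionally linear, and it is mixing in the ergodic-theoretic sense. Its spectral density is proportional to $|Q(e^{i\lambda})|^2/|1-b(e^{i\lambda})|^2$. Given the past, $D_t$ takes at most two values.
\end{proposition}

The conditional law in (\ref{model}) is therefore one of the two-point laws used by Liu \& Yuan (2024), with support points that depend on the past.

\section{The attainable autocorrelation structures}

\subsection{Location of spectral poles}

Our first theorem needs no parametric form. We regard a spectral density as a function on the unit circle, and bounds on it are understood to hold almost everywhere.

\begin{theorem}\label{poles}
Suppose that $f$ is attainable and is bounded on some open arc. Then:
\begin{itemize}
\item[(a)] $f$ is locally bounded outside a finite set of roots of unity;
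\item[(b)] if $f$ tends to infinity at one primitive $m$-th root of unity, then $f$ is unbounded near every primitive $m$-th root of unity.
\end{itemize}
Conversely, take any finite set of roots of unity that contains, with each of its points, all roots of the same order. Then some attainable $f$ tends to infinity at these points and is finite and continuous elsewhere.
\end{theorem}

\begin{remark}
The boundedness hypothesis is automatic for a conditionally linear series with $\mu_t=c+\sum_{j\geq1}\alpha_jD_{t-j}$ and $\sum_j|\alpha_j|<\infty$, since $1/f$ is then continuous and not identically zero.
\end{remark}

\subsection{Classification of the Gegenbauer ARMA models}

The following is our main result.

\begin{theorem}\label{main}
Let $\phi$ be as in (\ref{garma}). If $\cZ$ is empty, then $f_\phi$ is attainable. Otherwise $f_\phi$ is attainable if and only if there are an integer $s\geq1$, a sign $\varepsilon\in\{-1,1\}$ and $\delta\in(0,1/2)$ such that
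\begin{itemize}
\item[(i)] $\phi(z)=g(z)(1-\varepsilon z^s)^\delta$;
\item[(ii)] $Q(z)g(z)$ is a power series in $z^s$ for some nonzero polynomial $Q$ with integer coefficients.
\end{itemize}
Every attainable $f_\phi$ is attained by a mixing series of the form (\ref{model}). If $\cZ$ is nonempty and $f_\phi$ is attainable on $\{0,\ldots,d\}$, then $Q$ in (ii) can be chosen with $1\leq Q(0)\leq d$.
\end{theorem}

\begin{remark}
Condition (i) says that the poles are exactly the solutions of $z^s=\varepsilon$ and that they share one exponent. Condition (ii) always holds when $s=1$.

The proof of necessity compares two possible futures of the same past. Since the innovations are martingale differences, we may prescribe the signs of the differences between the two innovation sequences. If these signs follow a pole frequency, boundedness forces the difference between the futures to be periodic apart from a bounded number of breaks. We then switch to a second sign pattern. Unless (i) and (ii) hold, a bounded number of breaks cannot cancel the memory of the first pattern.
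\end{remark}

\subsection{Prediction}

When a spectral density is not attainable, linear prediction is suboptimal by a definite amount. Write $\sigma_f^2=2\pi\exp\{(2\pi)^{-1}\int_{-\pi}^{\pi}\log f\}$ for the linear prediction error variance.

\begin{corollary}\label{gap}
Let $f$ be a spectral density with $\sigma_f^2>0$ that is not attainable on $\{0,\ldots,d\}$. There is $c=c(f,d)>0$ such that every strictly stationary series on $\{0,\ldots,d\}$ with spectral density $f$ satisfies $E(D_t-\mu_t)^2\leq\sigma_f^2-c$.
\end{corollary}

\begin{remark}
Without linearity, every ACF in (\ref{garma}) occurs for bounded counts. Write $f_\phi=c_0+f_1$ with a constant $c_0>0$ and $f_1>0$. Let $\Theta$ have density proportional to $f_1$, and let $\Phi$ be an independent uniform angle. Given these, take independent $D_t\sim\mathrm{Bin}(d,1/2+A\cos(t\Theta+\Phi))$. The spectral density of this nonergodic series is a multiple of $f_1$ plus a constant. The ratio of their integrals runs from $0$ to $d$ as $A$ runs from $0$ to $1/2$, so any required ratio is reached for large $d$.
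\end{remark}

\section{Applications to standard models}

Theorem \ref{main} decides the familiar fractional models, including ARFIMA (Hosking, 1981) and its seasonal version (Porter-Hudak, 1990). We call a filter $\phi(B)$ attainable if $f_\phi$ is.

\begin{corollary}\label{examples}
Let $0<\delta<1/2$, and let $g$ be as in (\ref{garma}).
\begin{itemize}
\item[(a)] Every causal and invertible ARMA$(p_1,p_2)$ model is attainable, and so is every ARFIMA$(p_1,\delta,p_2)$ model with such an ARMA part.
\item[(b)] For $0<\lambda_0<\pi$, the filter $(1-2\cos(\lambda_0)B+B^2)^\delta$ is attainable if and only if $\lambda_0=\pi/2$. For other $\lambda_0$, no factor $g(B)$ makes it attainable.
\item[(c)] For $s\geq2$ and $\delta_1,\delta_2>0$ with $\delta_1+\delta_2<1/2$, the filter $g(B)(1-B)^{\delta_1}(1-B^s)^{\delta_2}$ is not attainable.
\item[(d)] For $s\geq2$ and $|a|<1$, the filter $(1-aB)(1-B^s)^\delta$ is attainable if and only if $a$ is rational. If $a=m/n$ in lowest terms with $n\geq1$, then $d\geq n^{s-1}$ is necessary. If also $-\delta\leq a^s\leq(1-\delta)/2$, then $d=\sum_{j=0}^{s-1}|m|^jn^{s-1-j}$ is sufficient.
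\end{itemize}
\end{corollary}

For monthly data, $(1-B^{12})^\delta$ is attained by a binary series. After multiplication by $1-B/2$, the smallest possible $d$ lies between $2048$ and $4095$. After multiplication by $1-B/\sqrt2$ instead, no $d$ is large enough. For any fixed $d$, only finitely many values of $a$ in part (d) are possible.

\section{Discussion}

Within the class (\ref{garma}), we have determined when a bounded count model needs a nonlinear conditional mean. Negative or large ARMA coefficients do not require one, provided that $d$ may be large and the support of the conditional law may move. Cyclical long memory, unequal seasonal exponents and nonseasonal dynamics combined with seasonal long memory do require one, apart from the cases listed in Theorem \ref{main}. No choice of dispersion structure changes this.

Three questions remain open. We do not know whether an attainable spectral density can be unbounded on every arc, which is the case left out of Theorem \ref{poles}. Theorem \ref{main} does not classify spectral densities that have zeros, and the converse part of Theorem \ref{poles} shows that zeros permit further sets of poles. Finally, we have not found the smallest $d$ for a general attainable model.

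\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proofs}

Besides the basic theory of the Wold representation, we use two standard facts. The first is Wiener's lemma: if $\|g\|<\infty$ and $g$ has no zero in the closed unit disc, then $\|1/g\|<\infty$. The norm $\|\cdot\|$ is submultiplicative. The second is Darboux's formula (Flajolet \& Sedgewick, 2009, Theorem VI.5): for nonempty $\cZ$ and $0<\gamma_\zeta<1$, the $t$-th coefficient of $\prod_{\zeta\in\cZ}(1-z/\zeta)^{-\gamma_\zeta}$ is
\begin{equation}\label{darboux}
t^{\gamma-1}\Big\{\sum_{\zeta:\,\gamma_\zeta=\gamma}c_\zeta\zeta^{-t}+o(1)\Big\},\qquad\gamma=\max_\zeta\gamma_\zeta,\quad c_\zeta\neq0.
\end{equation}
By dominated convergence, multiplying the product by $g$ preserves (\ref{darboux}), with $c_\zeta g(\zeta)$ in place of $c_\zeta$. The same holds for $1/g$.

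For $0<\delta<1$ we write $(1-z)^\delta=1-\sum_{j\geq1}p_jz^j$. Here $p_j>0$, $\sum_jp_j=1$ and $p_j\asymp j^{-1-\delta}$. Convolution on $\Z$ is denoted by $*$.

\subsection{Proofs of Propositions \ref{alone} and \ref{construct}}

\begin{proof}[Proof of Proposition \ref{alone}]
Let $\psi=1/\phi$. By Wiener's lemma and (\ref{darboux}), $\sum_{j>h}\psi_j^2\leq C(1+h)^{-\gamma}$ for some $\gamma>0$. Put $e_t=0$ for $t<0$, and define $e_t$ for $t\geq0$ recursively.

For (a), let $m_t=\sum_{j\geq1}\psi_je_{t-j}$. Give $m_t+e_t$ the conditional law on $\{\lfloor m_t\rfloor-1,\lfloor m_t\rfloor+2\}$ with mean $m_t$, which is a two-point law as in Liu \& Yuan (2024). Then $1\leq|e_t|\leq2$ and $\psi(B)e_t\in\Z$.

For (b), let $e_t$ be a fresh fair sign if $|\sum_{j>h}\psi_je_{t+h-j}|\leq L$ for all $h\geq0$, and let $e_t=0$ otherwise. By Azuma's inequality,
\[
P(e_t=0)\leq2\sum_{h\geq0}\exp\{-L^2(1+h)^\gamma/(2C)\}\leq1/2
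\]
for large $L$. For fixed $n$, the partial sums $\sum_{i\leq t}\psi_{n-i}e_i$, $t\leq n$, move only when their modulus is at most $L$. Hence $|\psi(B)e_n|\leq L+\max_j|\psi_j|$.

In both cases, take a weak limit point of the Ces\`aro averages of the shifted laws of $(e_t)$ on $[-2,2]^\Z$. It is the law of a stationary martingale difference sequence with variance at least $1/2$. The expected distance from $\psi(B)e_0$ to the required closed set is still zero, because the tails of the series are small in $L^2$ uniformly over these laws. Now apply Section 2.1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{construct}]
The series $(S_t)$ is stationary and has mean zero. Ancestral lines run backwards, so $(S_i)_{i<t}$ is independent of the choice of parent at time $t$. Thus $\eta_t=\{1-b(B)\}S_t$ is a martingale difference sequence.

The ancestral line of $t$ visits $t-k$ with probability $G_k$, the $k$-th coefficient of $(1-\sum_j|b_j|z^j)^{-1}$. For a finite set $I$, the lines from $I$ and those from $I+n$ can be coupled with two independent families until they meet. They meet with probability at most $\sum_{i,i'\in I}\sum_kG_kG_{k+n+i'-i}$, which tends to zero. If they do not meet, they are labelled independently. Hence $(S_t)$ and $(D_t)$ are mixing.

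The spectral measure $F$ of $(S_t)$ satisfies $|1-b|^2dF=E(\eta_t^2)\,d\lambda/(2\pi)$. It has no atoms, by mixing. The function $1-b$ has finitely many zeros on the circle, since $b(z)=1$ there forces $b_jz^j=|b_j|$ for all $j$. So $E(\eta_t^2)>0$, and $F$ has a density proportional to $|1-b|^{-2}$.

It follows that $D_t-d/2=\frac12Q(B)\{1-b(B)\}^{-1}\eta_t$. Both $Q$ and $1/(1-b)$ are outer, the latter because its real part is positive. By Section 2.1, $(D_t)$ is conditionally linear and has the same past as $(\eta_t)$ and $(S_t)$. Given that past, only $S_t$ is random in (\ref{model}).
\end{proof}

\subsection{Pairs of paths}\label{paths}

Let $(D_t)$ be conditionally linear on $\{0,\ldots,d\}$, and condition on $\cF_{-1}$. For almost every past, (\ref{wold}) gives constants $c_t$ such that, with conditional probability one,
\[
D_t=c_t+\sum_{j=0}^t\psi_je_{t-j}\qquad(t\geq0).
\]
Here $e_t=D_t-E(D_t|D_0,\ldots,D_{t-1})$, computed under the conditional law. Since $E(e_0^2)>0$, we can fix such a past for which $D_0$ is not constant.

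A \emph{path} is a sequence $(x_t)_{t\geq0}$ all of whose initial words have positive conditional probability. Along a path, $e_t$ is a function of $x_0,\ldots,x_t$, and $|e_t|\leq d$. If only one value can follow a given word, then the next innovation is zero. Otherwise we speak of a \emph{fork}. At a fork, the largest possible value has a positive innovation and the smallest has a negative one. To \emph{move in direction} $+1$ or $-1$ is to take the largest or the smallest possible value. Time $0$ is a fork.

For two paths $x,x'$ with innovations $e,e'$, put $u=x-x'$ and $v=e-e'$, extended by zero to $t<0$. Let $U$ and $V$ be their generating functions. Then
\begin{equation}\label{uv}
u\in\Omega:=\{-d,\ldots,d\}^\Z,\qquad|v_t|\leq2d,\qquad U(z)=\psi(z)V(z).
\end{equation}
Given a real sequence $w$, we \emph{push along $w$} at a time $t$ with $w_t\neq0$ by moving $x$ in direction $\mathrm{sign}(w_t)$ and $x'$ in the opposite direction. This gives
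\begin{equation}\label{push}
w_tv_t\geq0,\qquad|v_t|=|e_t|+|e'_t|.
\end{equation}
Pushing at time $0$ gives $|u_0|=|v_0|\geq1$.

The space $\Omega$ is compact in the product topology. The following observation, and its combination with Runge's theorem below, go back to Szeg\H{o} and Helson; see Borichev et al.\ (2018, Section 3).

\begin{lemma}\label{period}
Let $p$ be a polynomial with $p(0)=1$. The sequences $u\in\Omega$ with $\sup_t|p(B)u_t|<1/2$ have a common period.
\end{lemma}

\begin{proof}
Take $n\geq\max(1,\deg p)$. The integer $u_t$ is a fixed function of the preceding $n$ values. The blocks of length $n$ therefore form a two-sided orbit of a map on a set with $(2d+1)^n$ elements. Such an orbit is a cycle of length at most $(2d+1)^n$.
\end{proof}

\subsection{Proof of Theorem \ref{poles}}

\emph{Step 1: a weighted inequality.} Choose a smooth function $k(z)=\sum_{j\in\Z}k_jz^j$ on the circle, with compact support in an open arc on which $f$ is bounded, and equal to $1$ on a smaller open arc $I$. Since $\psi$ is the Poisson integral of its boundary values, $k(z)\psi(rz)$ is bounded for $|z|=1$ and $0<r<1$.

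Approximating $1/z$ by Runge's theorem gives a polynomial $p$ with $p(0)=1$ and $|p|\leq1/2$ on the arc complementary to $I$. Then $p^n(1-k)\to0$ in $C^1$, so its Fourier coefficients tend to zero in $\ell^1$. If $u\in\Omega$ and $k(B)u=0$, then $p^n(B)u=\{p^n(1-k)\}(B)u$. By Lemma \ref{period}, all these $u$ have a common period $q$.

Let $P$ be any polynomial such that $P(B)u=0$ for all these $u$. One choice is $P=1-z^q$. By compactness there is $L$ such that, for all $u\in\Omega$,
\begin{equation}\label{local}
P(B)u_t\neq0\quad\Longrightarrow\quad\sum_{|i|\leq L}|k(B)u_{t+i}|^2>1/L.
\end{equation}
Take a pair of paths with $|v_0|\geq1$. Let $1/2\leq r<1$ and $\rho_t=r^{|t|/2}$. Parseval's identity and (\ref{uv}) give $\|k(B)(\rho u)\|_2\leq C\|\rho v\|_2$. Since $\sum_t|\rho_t-\rho_{t-1}|=2$, we also have
\[
\|\rho\,k(B)u-k(B)(\rho u)\|_2\leq2d\sum_j|jk_j|.
\]
As $\|\rho v\|_2\geq1$, it follows that $\|\rho\,k(B)u\|_2\leq C'\|\rho v\|_2$. Combine this with (\ref{local}) and the boundedness of $P(B)u$ and $v$. For $|z|=r$ we obtain
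\begin{equation}\label{key}
|P(z)\psi(z)V(z)|\leq\sum_tr^t|P(B)u_t|\leq C''\sum_tr^t|v_t|,
\end{equation}
where $C''$ depends neither on $r$ nor on the paths.

\emph{Step 2: proof of (a).} We may assume that $\psi$ is not a polynomial. Since $\psi_j\to0$, there is $n\geq1$ with $0<|\psi_n|\leq1/(2d)$. Suppose that two paths first differ at time $t$. Then $v_t$ is an integer with $1\leq|v_t|\leq d$, so $\psi_nv_t$ is at distance at least $|\psi_n|$ from $\Z$. But $u_{t+n}=\sum_{i=0}^n\psi_{n-i}v_{t+i}$ is an integer. Hence at least one of the two paths satisfies
\begin{equation}\label{look}
\sum_{i=1}^n|e_{t+i}|\geq\eta:=\frac{|\psi_n|}{2\max_j|\psi_j|}.
\end{equation}

Fix $\lambda$ with $\tau:=\min_{1\leq j\leq n}|\sin j\lambda|>0$. Put $K=2^nd/\eta$ and
\[
A=\{t\geq0:|\cos t\lambda|<\tau/(4K)\}.
\]
Then $0\notin A$. We have $|\sin j\lambda|\leq|\cos t\lambda|+|\cos(t+j)\lambda|$. So for $t\in A$ and $1\leq j\leq n$, we get $|\cos(t+j)\lambda|\geq\tau/2$ and $t+j\notin A$.

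Push along $\cos t\lambda$ at all times outside $A$. When either path meets a fork at a time $t\in A$, choose a branch whose next $n$ prescribed moves satisfy (\ref{look}). When it meets no fork, its innovation is zero. By (\ref{push}),
\[
r^t|v_t|\leq K\sum_{j=1}^nr^{t+j}|v_{t+j}|\qquad(t\in A).
\]
The blocks $\{t+1,\ldots,t+n\}$, $t\in A$, are disjoint. Therefore
\[
\sum_{t\in A}r^t|v_t\cos t\lambda|\leq\frac12\sum_{t\notin A}r^t|v_t\cos t\lambda|,
\]
and so
\[
\mathrm{Re}\,V(re^{i\lambda})\geq\frac12\sum_{t\notin A}r^t|v_t\cos t\lambda|\geq\frac{\tau}{8K(1+K)}\sum_tr^t|v_t|.
\]
Now (\ref{key}) gives $|(1-z^q)\psi(z)|\leq C/\tau$ at $z=re^{i\lambda}$, with $C$ independent of $r$ and $\lambda$. Letting $r\uparrow1$ proves (a).

\emph{Step 3: proof of (b).} Suppose that $f$ is bounded near a primitive $m$-th root $\zeta'$. In Step 1, take $I\ni\zeta'$ and let $q$ be a multiple of $m$. If $u\in\Omega$ and $k(B)u=0$, then the integer polynomial $\sum_{t=0}^{q-1}u_tz^t$ vanishes at $\zeta'$. It therefore vanishes at every primitive $m$-th root. So we may take $P$ to be $1-z^q$ divided by the $m$-th cyclotomic polynomial.

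Let $\zeta=e^{i\lambda}$ be any primitive $m$-th root. Choose $\alpha$ so that the periodic sequence $\cos(t\lambda+\alpha)$ has no zero, and push along it at all times. Then $|V(r\zeta)|\geq c\sum_tr^t|v_t|$ with $c>0$. As $P(\zeta)\neq0$, (\ref{key}) shows that $\psi(r\zeta)$ stays bounded as $r\uparrow1$. Since $\psi$ is outer, $f$ cannot tend to infinity at $\zeta$.

\emph{Step 4: the converse.} Let $q$ be a common multiple of the orders of the given roots $\zeta$. Then $Q(z)=(1-z^q)/\prod_\zeta(1-z/\zeta)$ has integer coefficients. Apply Proposition \ref{construct} with this $Q$ and $1-b(z)=(1-z^q)^{1/4}$. \qed

\subsection{Three lemmas}

The first lemma concerns a sequence that has a nonnegative fractional difference and is close to a finite set wherever that difference is locally small.

\begin{lemma}\label{scalar}
Fix $0<\delta<1$, a finite set $\Lambda\subset\mathbb R$, a nonnegative $h\in\ell^1(\Z)$, a sequence $o_t\to0$, and $K,\eta>0$. Call $a:\Z\to[-K,K]$ admissible if $\nu=(1-B)^\delta a$ satisfies
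\[
\nu_t\geq0,\qquad\mathrm{dist}(a_t,\Lambda)\leq(h*|\nu|)_t+o_t\qquad(t\geq0).
\]
Then $\#\{t\geq0:\nu_t\geq\eta\}$ is bounded uniformly over admissible sequences.
\end{lemma}

\begin{proof}
Let $\cX$ be the set of $a:\Z\to[-K,K]$ with $\nu\geq0$ and $\mathrm{dist}(a,\Lambda)\leq h*\nu$ on all of $\Z$. It is compact and shift invariant. If the $a^{(n)}$ are admissible and $t_n\to\infty$, then every pointwise limit of $a^{(n)}_{t_n+\cdot}$ lies in $\cX$. We first show that
\begin{equation}\label{minimum}
a\in\cX,\quad a_t\geq\theta\ \text{for all }t<0,\quad a_0\leq\theta\quad\Longrightarrow\quad\theta\in\Lambda.
\end{equation}
Indeed, $a_0\geq\sum_jp_ja_{-j}$ forces $a_t=\theta$ for all $t\leq0$. Then $\nu_t=0$ for $t\leq0$, and $\mathrm{dist}(\theta,\Lambda)\leq(h*\nu)_t\to0$ as $t\to-\infty$.

Let $\gamma>0$ be at most the smallest gap in $\Lambda$. Call the points of $\Lambda+\gamma/2$ \emph{thresholds}. None of them lies in $\Lambda$.

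\emph{Step 1.} There is $n_0\geq1$ with the following property. If $a$ is admissible, $\theta$ is a threshold, $t\geq n_0$ and $a>\theta$ on $[t-n_0,t)$, then $a_t>\theta$. Otherwise a limit of counterexamples with $n_0\to\infty$ would contradict (\ref{minimum}). By induction, $a>\theta$ on all of $[t-n_0,\infty)$.

\emph{Step 2.} Let $a\in\cX$ have $\nu\not\equiv0$, and put $m=\inf a$. A suitable limit of shifts of $a$ attains the value $m$ at time $0$, so $m\in\Lambda$ by (\ref{minimum}). We claim that $a$ exceeds the threshold $\theta=m+\gamma/2$ at $n_0$ consecutive times.

Suppose not. Then for every $t$ there is $t'\in(t-n_0,t]$ with $a_{t'}\leq\theta$, and so
\[
a_t-m\leq\mathrm{dist}(a_{t'},\Lambda)+\sum_{t'<i\leq t}|a_i-a_{i-1}|.
\]
Now $(1-B)a=(1-B)^{1-\delta}\nu$, and this filter is summable. Hence $a-m\leq h'*\nu$ for some nonnegative $h'$ with finite sum $H>0$. On the other hand, iterating $a-m=\nu+p*(a-m)$ gives $a-m\geq G*\nu$, where $G=\sum_{k\geq0}p^{*k}$ has infinite sum. Thus $G*\nu\leq h'*\nu$.

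For $c>0$ define
\[
\beta=\Big(\sum_{k\geq0}(2H)^{-k}(h')^{*k}\Big)*e^{-c|\cdot|}*\nu.
\]
This sequence is finite and strictly positive. It satisfies $G*\beta\leq h'*\beta\leq2H\beta$, and $\beta_{t-j}\geq e^{-cj}\beta_t$ for $j\geq0$. So $\sum_jG_je^{-cj}\leq2H$, which is false for small $c$. This proves the claim.

\emph{Step 3.} For admissible $a$, let $T_\theta$ be the first $t\geq n_0$ with $a>\theta$ on $[t-n_0,t)$, or $\infty$ if there is none. It suffices to show that every $t\geq0$ with $\nu_t\geq\eta$ lies within a uniformly bounded distance of $0$ or of some $T_\theta$.

If not, there are admissible $a^{(n)}$ and $t_n\to\infty$ with $\nu^{(n)}_{t_n}\geq\eta$ and $|t_n-T^{(n)}_\theta|\to\infty$ for every threshold. Along a subsequence, $a^{(n)}_{t_n+\cdot}$ converges to some $a\in\cX$ with $\nu_0\geq\eta$. Step 2 gives a threshold $\theta$ and times $i_0,i_1$ such that $a_{i_0}<\theta$ and $a>\theta$ on $[i_1-n_0,i_1)$. By Step 1, $t_n+i_0<T_\theta^{(n)}\leq t_n+i_1$ for large $n$. This is a contradiction.
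\end{proof}

For the next lemma, suppose that $\cZ$ in (\ref{garma}) is a nonempty set of $q$-th roots of unity. Put $\delta_z=0$ for $z\notin\cZ$, and from now on let $P(z)=\prod_{\zeta\in\cZ}(1-z/\zeta)$. Let $\cW$ be the space of real sequences of the form $w_t=\sum_{\zeta\in\cZ}\beta_\zeta\zeta^t$. The \emph{frequencies} of $w$ are the $\zeta$ with $\beta_\zeta\neq0$. A \emph{break} of $u\in\Omega$ is a time $t$ with $P(B)u_t\neq0$.

\begin{lemma}\label{breaks}
Fix $C,L,\eta>0$ and a nonzero $w\in\cW$ whose frequencies all have the same exponent $\delta$. There is $M$ with the following property. Let $u\in\Omega$, $v=\phi(B)u$ and $N\in\Z$, and suppose that
\begin{equation}\label{cone}
w_tv_t\geq0,\qquad|v_t|\leq C\sum_{|i|\leq L}|w_{t+i}v_{t+i}|\qquad(t\geq N).
\end{equation}
Then at most $M$ times $t\geq N$ are breaks of $u$ or satisfy $w_tv_t\geq\eta$.
\end{lemma}

\begin{proof}
The coefficients of $\phi$ are summable. If $u\in\Omega$ and $\phi(B)u=0$, then Lemma \ref{period}, applied to a truncation of $\phi$, shows that $u$ is periodic. Its frequencies must then lie in $\cZ$, so it has no breaks. By compactness there is $L_1$ such that, for every $u\in\Omega$, each break lies within distance $L_1$ of a time where $|v|>1/L_1$.

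Put $\nu_t=\sum_{i=0}^{q-1}w_{t-i}v_{t-i}$. For $t\geq N+q$ we have $\nu_t\geq w_tv_t\geq0$. By (\ref{cone}), there is $L_2$, independent of $u$ and $N$, such that
\begin{equation}\label{near}
\text{every break }t\geq N+L_2\text{ satisfies }\max_{|i|\leq L_2}\nu_{t+i}\geq1/L_2.
\end{equation}
For each frequency $\zeta$ of $w$, define
\[
H_\zeta(z)=\frac{(1+z+\cdots+z^{q-1})\,\phi(\zeta z)}{(1-z)^\delta}=g(\zeta z)\prod_{\omega^q=1,\ \omega\neq1}(1-z/\omega)^{1+\delta_{\zeta\omega}}.
\]
Its coefficients satisfy $\sum_j(1+j)|H_{\zeta,j}|<\infty$, because this holds for each factor. The real sequence
\[
a_t=\sum_\zeta\beta_\zeta\sum_{j\geq0}H_{\zeta,j}\,\zeta^{t-j}u_{t-j}
\]
is bounded uniformly in $u$, and $(1-B)^\delta a=\nu$.

Each $H_\zeta$ vanishes at all $q$-th roots of unity other than $1$. So $a$ is constant when $u$ has period $q$. Let $\Lambda$ be the finite set of constants arising from the $q$-periodic members of $\Omega$.

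Since $P$ divides $1-z^q$, a sequence $u$ with no break in $(t-n,t]$ agrees on that interval with a $q$-periodic member of $\Omega$. In that case $\mathrm{dist}(a_t,\Lambda)\leq h_n$, where $h_n=2d\sum_\zeta|\beta_\zeta|\sum_{j\geq n}|H_{\zeta,j}|$ is summable. Considering the most recent break, we get
\[
\mathrm{dist}(a_t,\Lambda)\leq\sum_{n\geq0}h_n1(t-n\text{ is a break}).
\]
By (\ref{near}), the breaks from time $N+L_2$ onwards contribute at most a fixed summable filter of $|\nu|$. The earlier breaks contribute at most $\sum_{n>t-N-L_2}h_n$. So Lemma \ref{scalar} applies with time origin $N+q$, and it bounds the number of $t\geq N+q$ with $\nu_t\geq\min(\eta,1/L_2)$. Together with (\ref{near}), this proves the lemma.
\end{proof}

\begin{lemma}\label{reduce}
Let $\phi$ be as in (\ref{garma}). Suppose that $F\phi$ is a power series in $z^s$ for some nonzero integer polynomial $F$. Then $\cZ$ is invariant under multiplication by $s$-th roots of unity. Moreover, there is an integer polynomial $Q$ with no zero in the closed unit disc such that $Q\phi$ is a power series in $z^s$ and $Q(0)$ is a positive divisor of $F(0)$.
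\end{lemma}

\begin{proof}
Write $F(z)=\sum_{i=0}^{s-1}z^iF_i(z^s)$. Let $F_*$ be a greatest common divisor of the $F_i$ in $\Z[x]$, and put $Q(z)=F(z)/F_*(z^s)$. Then $Q\phi$ is invariant under $z\mapsto\omega z$ whenever $\omega^s=1$. Also $Q(0)\neq0$. Otherwise the invariance would make $z^s$ divide $Q$, although the $F_i/F_*$ are coprime. We choose the sign of $F_*$ so that $Q(0)>0$.

Let $0<|z_0|\leq1$. As $r\uparrow1$, $(Q\phi)(r\omega z_0)$ vanishes to the exact order $\mathrm{ord}_{\omega z_0}Q+\delta_{\omega z_0}$. This number does not depend on $\omega$, so neither its integer part nor its fractional part does. The fractional part gives the invariance of $\cZ$. If the integer part were positive, $Q$ would vanish at every $\omega z_0$. All the $F_i/F_*$ would then vanish at $z_0^s$, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Sufficiency]
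Suppose first that $\cZ$ is empty. Approximating $1/g$ gives a polynomial $Q_1$ with rational coefficients such that $Q_1(0)=1$ and $\|Q_1g-1\|<1$. It has no zero in the closed disc. Apply Proposition \ref{construct} with $b=1-Q_1g$ and with a multiple of $Q_1$ that has integer coefficients.

Now assume (i) and (ii). By Lemma \ref{reduce}, we may take $Q$ to have no zero in the closed disc. Write $Q(z)g(z)=Q(0)\tilde g(\varepsilon z^s)$. Then $\tilde g$ satisfies the conditions imposed on $g$. Choose a polynomial $Q_1$ with rational coefficients such that $Q_1\tilde g=1+\rho$, where $\rho(0)=0$ and $\|\rho\|<1$ is small. Define $\tilde p_n$ by
\[
\{1+\rho(x)\}(1-x)^\delta=1-\sum_{n\geq1}\tilde p_nx^n,\qquad\text{so that}\quad\tilde p_n=p_n-\rho_n+\sum_{j=1}^{n-1}\rho_jp_{n-j}.
\]
We have $1/p_n\leq C(1+n)^2$ and $p_{n-j}/p_n\leq C(1+j)^2$. Hence $|\tilde p_n/p_n-1|\leq C\|\rho\|$, and all the $\tilde p_n$ are positive if $\|\rho\|$ is small enough. Their sum is $1$. Since $\delta<1/2$, the coefficients of $(1+\rho)^{-1}(1-x)^{-\delta}$ are square summable.

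Apply Proposition \ref{construct} with $b(z)=\sum_n\tilde p_n(\varepsilon z^s)^n$ and with a multiple of $Q(z)Q_1(\varepsilon z^s)$ that has integer coefficients. Because
\[
1-b(z)=Q(z)Q_1(\varepsilon z^s)\phi(z)/Q(0),
\]
the resulting spectral density is proportional to $f_\phi$.
\end{proof}

\begin{proof}[Necessity]
Let $\cZ$ be nonempty, and let $f_\phi$ be attained on $\{0,\ldots,d\}$. By Theorem \ref{poles}(a), $\cZ$ consists of $q$-th roots of unity for some $q$. Since $\psi=1/\phi$, every pair of paths from Section \ref{paths} satisfies $v=\phi(B)u$.

Let $\delta$ be the smallest exponent, and put $\cZ_0=\{\zeta\in\cZ:\delta_\zeta=\delta\}$. Put $\kappa=\phi/P$ and $Y=PU$, so that $V=\kappa Y$. The nonzero coefficients of $Y$ sit at the breaks of $u$, and they belong to a fixed finite set. By (\ref{darboux}),
\begin{equation}\label{kernel}
\kappa_t=t^{-\delta}\Big\{\sum_{\zeta\in\cZ_0}c_\zeta\zeta^{-t}+o(1)\Big\},\qquad c_\zeta\neq0.
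\end{equation}

\emph{Step 1: creating memory.} Take $\zeta_0=e^{i\lambda}\in\cZ_0$, and choose $\alpha$ so that $w^0_t=\cos(t\lambda+\alpha)$ has no zero. Push along $w^0$ at all times, and mark the resulting objects with a superscript $0$. Condition (\ref{cone}) holds with $N=0$, so $Y^0$ is a polynomial by Lemma \ref{breaks}.

We claim that $Y^0(\zeta_0)\neq0$. Otherwise $V^0(r\zeta_0)=O((1-r)^\delta)$ as $r\uparrow1$, whereas
\[
\mathrm{Re}\{e^{i\alpha}V^0(r\zeta_0)\}=\sum_tr^tw^0_tv^0_t\geq w^0_0v^0_0>0.
\]
Consequently the periodic sequence
\[
m_j=\sum_{\zeta\in\cZ_0}c_\zeta Y^0(\zeta)\zeta^{-j}
\]
is not identically zero.

\emph{Step 2: boundedly many breaks cannot erase it.} Suppose that for each large $N$ we have a pair of paths, marked with a superscript $N$, that agrees with the pair of Step 1 before time $N$. Suppose also that $u^N$ has at most $M$ breaks from time $N$ onwards, with $M$ independent of $N$. Then $Y^N=Y^0+\sum_iy_iz^{t_i}$, with at most $M$ terms and $t_i\geq N$.

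Pass to a subsequence along which the number of terms, the values $y_i$ and the residues of the $t_i$ modulo $q$ are constant, and each $t_i/N$ converges in $[1,\infty]$. Choose $\tau_*>1$ so that none of the limits lies in $(1,\tau_*)$. For $j\in\Z$ and $1<\tau<\tau_*$, (\ref{kernel}) gives
\begin{equation}\label{limit}
N^\delta v^N_{j+q\lfloor\tau N/q\rfloor}\longrightarrow\Gamma_j(\tau):=m_j\tau^{-\delta}+m'_j(\tau-1)^{-\delta}.
\end{equation}
Here $m'_j$ is the sum of $y_i\sum_{\zeta\in\cZ_0}c_\zeta\zeta^{t_i-j}$ over the $i$ with $t_i/N\to1$. The two powers of $\tau$ and $\tau-1$ are linearly independent on every interval. So if $m_j\neq0$, then $\Gamma_j$ does not vanish identically on any subinterval of $(1,\tau_*)$.

\emph{Step 3: the exponents are equal.} Suppose that $\zeta_1\in\cZ\setminus\cZ_0$. Choose $w\in\cW$ with frequencies $\zeta_1,\bar\zeta_1$ and no zero entry. Push along $w^0$ before time $N$, and along $w$ from then on. By Lemma \ref{breaks}, Step 2 applies.

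From (\ref{push}) and (\ref{limit}) we get $w_j\Gamma_j(\tau)\geq0$ for every $j$. The frequencies of $w$ lie outside $\cZ_0$, so $\sum_{j=0}^{q-1}w_j\Gamma_j(\tau)=0$. Hence every $\Gamma_j$ vanishes on $(1,\tau_*)$, which contradicts Steps 1 and 2. Therefore $\cZ=\cZ_0$.

\emph{Step 4: reduction to one residue class.} Let $s$ be the least positive integer such that $\zeta^s$ has the same value for all $\zeta\in\cZ$. Since $\cZ$ is closed under conjugation, this value is some $\varepsilon\in\{-1,1\}$. If $s=1$, then $\cZ=\{\varepsilon\}$, and (i) and (ii) hold with $Q=1$. So let $s\geq2$. We prove the following in Step 5.

\begin{quote}
\emph{Claim.} There is $u\in\Omega$, with $u_t=0$ for $t<0$ and $u_0>0$, such that $v=\phi(B)u$ vanishes outside $s\Z$ and $\varepsilon^kv_{sk}\geq0$ for all $k$.
\end{quote}

Assume the claim, and take $w_t=\mathrm{Re}\,\zeta^t$ for some $\zeta\in\cZ$. Then $w_tv_t=|v_t|$, so $PU$ is a polynomial by Lemma \ref{breaks}. Since $P$ divides $1-\varepsilon z^s$, the series $F=(1-\varepsilon z^s)U$ is a polynomial too. It has integer coefficients, and $1\leq F(0)\leq d$. Moreover, $F\phi=(1-\varepsilon z^s)V$ is a power series in $z^s$.

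By Lemma \ref{reduce}, $\cZ=\{z:z^s=\varepsilon\}$. With Step 3 this gives (i). The same lemma then gives (ii), with $1\leq Q(0)\leq d$.

\emph{Step 5: proof of the claim.} Suppose that the claim is false. For a sequence vanishing at negative times, $v_t$ depends only on $u_0,\ldots,u_t$. So by compactness there are an integer $L$ and $\eta>0$ with the following property. Every word $u_0,\ldots,u_{L-1}$ over $\{-d,\ldots,d\}$ with $u_0>0$ and with $\varepsilon^kv_{sk}\geq0$ for $0\leq sk<L$ satisfies
\begin{equation}\label{leak}
\sum_{0<i<L,\ s\nmid i}|v_i|\geq2\eta.
\end{equation}

Choose $j$ with $m_j\neq0$, and put $J=j+s\Z$. The functionals $w\mapsto w_t$ on $\cW$ are nonzero, and there are finitely many of them. Those at $t$ and $t'$ are proportional exactly when $\zeta^{t-t'}$ is constant on $\cZ$, that is, when $s$ divides $t-t'$. Hence some $w\in\cW$ has zero set exactly $J$.

Push along $w^0$ before time $N$. From time $N$ onwards, push along $w$ at all times outside $J$. At times in $J$, treat each of the two paths separately, as follows.

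As long as the path meets no fork at these times, its innovations there are zero. When it meets a fork at $t\in J$, start an \emph{episode} covering the times $t,\ldots,t+L-1$, and compare two continuations over the episode. Outside $J$, both move in the directions already prescribed for this path. At the times $t+sk$, the first moves in direction $\varepsilon^k$ and the second in direction $-\varepsilon^k$. By (\ref{uv}), their difference, shifted to start at time $0$, is a word to which (\ref{leak}) applies. So one of the continuations satisfies
\[
\sum_{0<i<L,\ s\nmid i}|e_{t+i}|\geq\eta.
\]
Follow that continuation to the end of the episode, and then resume the rule.

Consider the resulting pair. We have $w_tv^N_t\geq0$ for all $t\geq N$. If $t\in J$, $t\geq N$ and $v^N_t\neq0$, then $t$ belongs to an episode of one of the paths. By (\ref{push}), that episode contains a time $t'$ with
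\[
w_{t'}v^N_{t'}\geq\eta':=\frac{\eta}{L}\min_{i\notin J}|w_i|>0.
\]
Since $|v^N_t|\leq2d$, condition (\ref{cone}) holds with constants independent of $N$.

Lemma \ref{breaks} now bounds the number of breaks from time $N$ onwards, so Step 2 applies. It also bounds the number of times $t'$ as above. Hence the number of $t\in J$ with $t\geq N$ and $v^N_t\neq0$ is bounded uniformly in $N$. Along a further subsequence, these exceptional times divided by $N$ converge in $[1,\infty]$. By (\ref{limit}), $\Gamma_j(\tau)=0$ for all but finitely many $\tau\in(1,\tau_*)$. This contradicts $m_j\neq0$, and the claim follows.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{gap}]
The stationary laws on $\{0,\ldots,d\}^\Z$ with spectral density $f$ form a weakly compact set, which we may assume to be nonempty. The error $E(D_t-\mu_t)^2$ is the infimum over $n$ of the optimal errors based on $n$ past values. Each of these is continuous in the law. The infimum is therefore upper semicontinuous, and it attains its maximum on this set. The maximum is at most $\sigma_f^2$, and equality would give a conditionally linear series.
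\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
In (a), either $\cZ$ is empty or we may take $s=1$ and $Q=1$. In (b), a set $\{z:z^s=\varepsilon\}$ consisting of two nonreal points must be $\{i,-i\}$, and then $Q=1$ works when $g=1$. In (c), the exponents are unequal.

In (d), condition (ii) forces $Q_j=Q_0a^j$ for $0\leq j<s$, and we may take $1\leq Q_0\leq d$. So $a$ is rational and $n^{s-1}$ divides $Q_0$. Conversely, $Q(z)=\sum_{j=0}^{s-1}m^jn^{s-1-j}z^j$ satisfies (ii) and has no zero in the closed disc. For this $Q$, put
\[
1-b(z)=Q(z)\phi(z)/Q_0=(1-a^sz^s)(1-z^s)^\delta.
\]
Then $b_s=\delta+a^s$ and $b_{sk}=p_k-a^sp_{k-1}$ for $k\geq2$. Since $p_k/p_{k-1}=(k-1-\delta)/k\geq(1-\delta)/2$, these coefficients are nonnegative under the stated condition on $a^s$. Their sum is $1$, and Proposition \ref{construct} gives the stated value of $d$.
\end{proof}

\section*{References}
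\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Borichev, A., Sodin, M. \& Weiss, B. (2018) Spectra of stationary processes on $\Z$. In: {\it 50 Years with Hardy Spaces}, Operator Theory: Advances and Applications \textbf{261}: 141--157.
\item Comets, F., Fern\'andez, R. \& Ferrari, P. A. (2002) Processes with long memory: regenerative construction and perfect simulation. {\it Annals of Applied Probability} \textbf{12}: 921--943.
\item Cui, Y. \& Lund, R. (2009) A new look at time series of counts. {\it Biometrika} \textbf{96}: 781--792.
\item Emery, X. \& Lantu\'ejoul, C. (2026) On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.
\item Flajolet, P. \& Sedgewick, R. (2009) {\it Analytic Combinatorics}. Cambridge University Press, Cambridge.
\item Giraitis, L. \& Leipus, R. (1995) A generalized fractionally differencing approach in long-memory modeling. {\it Lithuanian Mathematical Journal} \textbf{35}: 53--65.
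\item Gray, H. L., Zhang, N.-F. \& Woodward, W. A. (1989) On generalized fractional processes. {\it Journal of Time Series Analysis} \textbf{10}: 233--257.
\item Grunwald, G. K., Hyndman, R. J., Tedesco, L. \& Tweedie, R. L. (2000) Non-Gaussian conditional linear AR(1) models. {\it Australian \& New Zealand Journal of Statistics} \textbf{42}: 479--495.
\item Hammond, A. \& Sheffield, S. (2013) Power law P\'olya's urn and fractional Brownian motion. {\it Probability Theory and Related Fields} \textbf{157}: 691--719.
\item Hannan, E. J. \& Heyde, C. C. (1972) On limit theorems for quadratic functions of discrete time series. {\it Annals of Mathematical Statistics} \textbf{43}: 2058--2066.
\item Hosking, J. R. M. (1981) Fractional differencing. {\it Biometrika} \textbf{68}: 165--176.
\item Jentsch, C. \& Reichmann, L. (2019) Generalized binary time series models. {\it Econometrics} \textbf{7}: 47.
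\item Jia, Y., Kechagias, S., Livsey, J., Lund, R. \& Pipiras, V. (2023) Latent Gaussian count time series. {\it Journal of the American Statistical Association} \textbf{118}: 596--606.
\item Liu, T. \& Yuan, X. (2024) Semiparametric mean and variance joint models with clipped-Laplace link functions for bounded integer-valued time series. arXiv:2405.00917.
\item McKenzie, E. (1985) Some simple models for discrete variate time series. {\it Water Resources Bulletin} \textbf{21}: 645--650.
\item Porter-Hudak, S. (1990) An application of the seasonal fractionally differenced model to the monetary aggregates. {\it Journal of the American Statistical Association} \textbf{85}: 338--344.
\item Risti\'c, M. M., Wei\ss, C. H. \& Janji\'c, A. D. (2016) A binomial integer-valued ARCH model. {\it International Journal of Biostatistics} \textbf{12}: 20150051.
\item Seo, W.-K. (2026) Admissibility of linear time series models under cone constraints. arXiv:2611.32414.
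\item Wei\ss, C. H. \& Jahn, M. (2022) Soft-clipping INGARCH models for time series of bounded counts. {\it Statistical Modelling}, doi:10.1177/1471082X221121223.
\end{list}

\end{document}
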